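\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\Av}{\operatorname{Av}}

\title{Log-Periodogram Regression under GARCH, Integrated GARCH\\ and Nonstationary Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the limit law of the Geweke--Porter-Hudak estimator, without tapering or pooling, for fractionally integrated series with heteroscedastic, sign-symmetric innovations. The volatility may cluster, drift and jump. No fourth moment is assumed, and the variance may be infinite. With \(m=n^{\gamma+o(1)}\) frequencies, \(0<\gamma<4/5\), the estimator is \(\sqrt m\)-consistent and asymptotically normal, with an explicit variance. This variance has the classical value \(\pi^2/24\) for GARCH innovations of finite variance, and it increases if the unconditional variance changes over time. For integrated GARCH innovations it is smaller, and it depends on the bandwidth exponent: it equals \(\pi^2/24-\frac14\sum_{r\ge1}\gamma^{2r}/\{r^2(2r)!\}\). One studentized statistic has the same Student limit in all these cases.
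\end{abstract}

\section{Introduction}

Cai \cite{Cai} selects the orders of an ARFIMA model after filtering the data with the log-periodogram estimator of Geweke and Porter-Hudak \cite{GPH}. The procedure rests on the accuracy of this estimator, which is quoted there for independent sub-Gaussian innovations of constant variance. Economic and financial series seldom have such innovations, and the one-stage selector of Huang, Chan, Chen and Ing \cite{HCCI} already allows conditional heteroscedasticity. Fitted GARCH models often have no fourth moment and lie near the integrated (IGARCH) boundary, where the variance is infinite. Such fits can also be caused by shifts in the unconditional variance \cite{MS04}. This paper determines how the estimator behaves in each of these situations.

For Gaussian series, the normal limit with variance \(\pi^2/24\) is due to Robinson \cite{Rob} and Hurvich, Deo and Brodsky \cite{HDB}. The non-Gaussian theory of Velasco \cite{Vel}, Fa\"y and Soulier \cite{FS}, Hurvich, Moulines and Soulier \cite{HMS} and Fa\"y \cite{Fay} is based on Edgeworth expansions. It needs i.i.d.\ innovations with a smooth law and higher moments, and for memory estimation it pools or tapers the periodogram. Deo and Hurvich \cite{DH} treat a Gaussian signal observed with independent noise. Conditional heteroscedasticity has been handled for the local Whittle estimator by Robinson and Henry \cite{RH} and Shao and Wu \cite{SW}, who assume at least four moments and recover the homoscedastic limit. Cavaliere, Nielsen and Taylor \cite{CNT} allow nonstationary volatility in parametric fractional models. Without a fourth moment, even the sample autocorrelations of a GARCH process have slow rates and non-Gaussian limits \cite{MS00}.

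We show that log-periodogram regression keeps its rate and its normal limit up to and including the IGARCH boundary, but that at the boundary its variance changes. The main difficulty is that one IGARCH observation carries a fraction of order \(1/\log n\) of the sum of squares. An expansion in powers of this fraction, stopped at any fixed order, is too inaccurate to be summed over polynomially many frequencies. We instead dominate the whole expansion by the law of a random walk whose steps are the dates of the observations, and use the randomness of the dates of the large ones.

Throughout, the observations \(Y_1,\ldots,Y_n\) satisfy
\begin{equation}\label{eq:model}
 Y_t=\mu+\sum_{k\ge0}\psi_k\varepsilon_{t-k},\qquad
 \varepsilon_t=\sigma(t/n)\,v_t\eta_t ,
\end{equation}
and \(\psi(\lambda)=\sum_k\psi_ke^{ik\lambda}\). Here \(\sigma\) is a volatility profile, \(v_t\ge0\) is a stationary magnitude and \(\eta_t\) is a sign.

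\begin{assumption}\label{ass:model}
The components of \eqref{eq:model} have these properties.
\begin{enumerate}[label=(\roman*)]
\item For some \(d_0\in(-1/2,1/2)\), we have \(\psi_k=O(k^{d_0-1})\), \(\psi_{k+1}-\psi_k=O(k^{d_0-2})\) and
\[
 \log|\psi(\lambda)|^2=\mathrm{const}-d_0\log\{4\sin^2(\lambda/2)\}+O(\lambda^2),\qquad\lambda\to0 .
\]
\item The \(\eta_t\) are independent, uniform on \(\{-1,1\}\), and independent of \(v=(v_t)\). The sequence \(v\) is strictly stationary, with \(\beta\)-mixing coefficients \(\beta(k)\le Ce^{-ck}\).
\item For some \(\kappa\ge0\), the function \(\ell(y)=\E[v_0^2\one\{v_0^2\le y\}]\) is such that \(\ell(y)/(\log y)^\kappa\) has a finite positive limit as \(y\to\infty\).
\item The function \(\sigma\) on \((-\infty,1]\) is deterministic, positive, and bounded away from zero and infinity. The interval \([0,1]\) is a finite union of intervals on each of which \(\sigma\) is H\"older continuous. We normalize \(\int_0^1\sigma^2=1\).
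\end{enumerate}
\end{assumption}

Condition (i) holds for every causal and invertible ARFIMA\((p,d_0,q)\) filter. In (iii), \(\kappa=0\) means finite variance, and IGARCH has \(\kappa=1\). The series in \eqref{eq:model} converges almost surely, because its signs are independent and \(\sum_k|\psi_k|^p\,\E v_0^p<\infty\) for some \(p<2\). Sign symmetry is a real restriction: it admits Gaussian and Student GARCH models, but excludes skewed shocks and leverage effects.

Section \ref{sec:main} states the limit theorem and derives a confidence interval from it. Section \ref{sec:examples} evaluates the variance in the standard volatility models. Section \ref{sec:approx} replaces the logarithm by a polynomial, and Section \ref{sec:proof} proves the theorem.

\section{The log-periodogram estimator and main result}\label{sec:main}

\subsection{Log-periodogram contrasts}

Let the bandwidth \(m=m_n\) satisfy
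\begin{equation}\label{eq:band}
 \log m/\log n\longrightarrow\gamma\in(0,4/5).
\end{equation}
Write \(\lambda_j=2\pi j/n\), \(I_j=(2\pi n)^{-1}|\sum_{t=1}^nY_te^{i\lambda_jt}|^2\) and \(x_j=-\log\{4\sin^2(\lambda_j/2)\}\). With \(\bar x\) the mean of \(x_1,\ldots,x_m\), the estimator is
\[
 \widetilde d=S_m^{-1}\sum_{j=1}^m(x_j-\bar x)\log I_j,\qquad
 S_m=\sum_{j=1}^m(x_j-\bar x)^2\sim4m .
\]
Call a sequence of real vectors \(w=(w_1,\ldots,w_m)\) \emph{admissible} if
\begin{equation}\label{eq:weights}
 \sum_jw_j=0,\qquad\sum_jw_j^2\to1,\qquad
 |w_1|+\sum_{j<m}|w_{j+1}-w_j|=O(m^{-1/2}\log m),
\end{equation}
and put \(T_n(w)=\sum_jw_j(\log I_j-d_0x_j)\). The weights \(w_j^{(0)}=S_m^{-1/2}(x_j-\bar x)\) are admissible, and \(T_n(w^{(0)})=S_m^{1/2}(\widetilde d-d_0)\).

\subsection{Main theorem}

Let \(\Lambda_1,\Lambda_2,\ldots\) be independent variables in \([0,1]\) with \(\Pp(\Lambda_i>y)=(1-y)^\kappa\) for \(0\le y<1\). They equal one if \(\kappa=0\) and are uniform if \(\kappa=1\). Define
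\begin{equation}\label{eq:V}
 \theta_r=\Pp(\Lambda_1+\cdots+\Lambda_{2r}>\gamma),\qquad
 \rho_l=\int_0^1\sigma^2(u)e^{2\pi ilu}\,du,\qquad
 V=\sum_{r=1}^\infty\frac{\theta_r}{r^2}\sum_{l\in\Z}|\rho_l|^{2r}.
\end{equation}
Since \(\theta_1>0\), \(|\rho_l|\le\rho_0=1\) and \(\sum_l|\rho_l|^2=\int_0^1\sigma^4\), we have \(0<V<\infty\).

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:model} and \eqref{eq:band}, all of \(I_1,\ldots,I_m\) are positive with probability tending to one, and \(T_n(w)\Rightarrow N(0,V)\) for every admissible \(w\). In particular,
\[
 \sqrt m\,(\widetilde d-d_0)\Longrightarrow N(0,V/4).
\]
\end{theorem}

The factor \(\theta_r\) has the following meaning. The \(r\)th term of \(V\) comes from products of \(2r\) innovations whose dates satisfy \(t_1+\cdots+t_r\approx t_{r+1}+\cdots+t_{2r}\) modulo \(n\), to within about \(n/m\). If a date is drawn with probability proportional to \(v_t^2\), then \(v_t^2\) is roughly \(n^{1-\Lambda}\), and the sample has roughly \(n^{\Lambda}\) values of this size. When \(\Lambda_1+\cdots+\Lambda_{2r}<\gamma\), there are too few tuples of the given sizes for a coincidence of probability \(1/m\) to occur. Their share of the variance is lost.

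\subsection{A pivotal statistic}

Inference does not require knowledge of \(\kappa\) or \(\sigma\). We studentize by orthogonal contrasts, as is done in the time domain by M\"uller \cite{Mul}. Fix \(q\ge1\). Apply the Gram--Schmidt process to the vectors with entries \(1,x_j,\cos(\pi j/m),\ldots,\cos(q\pi j/m)\), in this order. The second resulting unit vector is \(w^{(0)}\). Call the later ones \(w^{(1)},\ldots,w^{(q)}\), and set
\[
 \widehat V=q^{-1}\sum_{i=1}^q\Bigl(\sum_{j=1}^mw_j^{(i)}\log I_j\Bigr)^2 .
\]

\begin{corollary}\label{cor:t}
Under the conditions of Theorem \ref{thm:main}, \((S_m/\widehat V)^{1/2}(\widetilde d-d_0)\) converges in law to Student's \(t_q\). This remains true if \(\sigma\) is random, independent of \((v,\eta)\), and almost surely satisfies Assumption \ref{ass:model}(iv) up to normalization.
\end{corollary}

\begin{proof}
The Gram matrix of \(1\), \(x_j-\bar x\) and the cosines, divided by \(m\), tends to the Gram matrix of the linearly independent functions \(1\), \(-2(1+\log u)\), \(\cos\pi u,\ldots,\cos q\pi u\) in \(L^2(0,1)\). Hence each \(m^{1/2}w^{(i)}\) is a combination of these vectors with bounded coefficients, and \(\sum_ic_iw^{(i)}\) is admissible whenever \(\sum_ic_i^2=1\). By the Cram\'er--Wold device, \(T_n(w^{(0)}),\ldots,T_n(w^{(q)})\) converge jointly to independent \(N(0,V)\) variables. For \(i\ge1\) we have \(T_n(w^{(i)})=\sum_jw^{(i)}_j\log I_j\), which gives the first claim. For the second, condition on \(\sigma\) and use scale invariance.
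\end{proof}

\section{Examples}\label{sec:examples}

Consider the GARCH\((1,1)\) model
\[
 v_t\eta_t=h_t^{1/2}z_t,\qquad h_t=\alpha_0+(\alpha_1z_{t-1}^2+\beta_1)h_{t-1},
 \qquad\alpha_0,\alpha_1>0,\quad\beta_1\ge0,\quad\alpha_1+\beta_1\le1 .
\]
Let the \(z_t\) be i.i.d.\ with a positive, continuous and even density, unit variance, and a finite moment of some order above two. Jensen's inequality gives \(\E\log(\alpha_1z_0^2+\beta_1)<0\). Therefore a strictly stationary solution exists \cite{Nel}, and it is geometrically \(\beta\)-mixing \cite{FZ}. The magnitudes depend only on \((|z_t|)\), so Assumption \ref{ass:model}(ii) holds.

If \(\alpha_1+\beta_1<1\), the variance is finite and \(\kappa=0\). If \(\alpha_1+\beta_1=1\), the multiplier \(\alpha_1z_0^2+\beta_1\) has mean one, and the Kesten--Goldie theorem \cite{Gol} gives \(\Pp(h_0>y)\sim c/y\) with \(c>0\). By dominated convergence \(\Pp(v_0^2>y)\sim c/y\). Thus \(\kappa=1\) and \(\theta_r=1-\gamma^{2r}/(2r)!\). Theorem \ref{thm:main} gives the following values, where \(\operatorname{Li}_2(x)=\sum_{r\ge1}x^r/r^2\).

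\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lll}
\hline
Stationary factor & Profile & Variance of the limit of \(\sqrt m(\widetilde d-d_0)\)\\
\hline
\(\alpha_1+\beta_1<1\) & constant & \(\pi^2/24\)\\
\(\alpha_1+\beta_1=1\) & constant & \(\displaystyle\frac{\pi^2}{24}-\frac14\sum_{r\ge1}\frac{\gamma^{2r}}{r^2(2r)!}\)\\
\(\alpha_1+\beta_1<1\) & general & \(\displaystyle\frac{\pi^2}{24}+\frac12\sum_{l\ge1}\operatorname{Li}_2(|\rho_l|^2)\)\\[1ex]
\hline
\end{tabular}
\end{center}

The IGARCH value depends neither on the GARCH coefficients nor on the law of \(z_0\). At the bandwidth \(n^{0.65}\) used in \cite{Cai}, it is about \(0.87\,\pi^2/24\). This is a limiting value; we give no rate of approach to it. The last row exceeds \(\pi^2/24\) by at least \((\int_0^1\sigma^4-1)/4\), which can be arbitrarily large.

IGARCH effects and variance shifts, which are hard to tell apart in data, therefore act in opposite directions. The textbook confidence interval is asymptotically conservative under the former, and its coverage can be arbitrarily low under the latter. The interval from Corollary \ref{cor:t} has the nominal limiting coverage under both.

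\section{Approximation theory}\label{sec:approx}

The conditions of Theorem \ref{thm:main} are in force from now on, and \(n\) is large. Constants \(c,C>0\) may change from line to line. We write \(\E_v\) and \(\Pp_v\) for conditioning on \(v\), and \(\xi\cdot z=\operatorname{Re}(\bar\xi z)\) for complex numbers.

Put \(L=\lceil\log^3n\rceil\). The joint law of at most \(n\) stretches of \(v\) at mutual distances at least \(cL\) is within \(n\beta(\lfloor cL\rfloor)\) of the product of their laws in total variation. This error is smaller than every power of \(n\). We call this replacement \emph{decoupling}, and apply it only to quantities bounded by a power of \(n\). It remains valid if an independent randomization is attached to each date.

\subsection{Normalization and energy estimates}

Let \(b_n=n\ell(n)\). Since \(\ell\) is slowly varying, \(y\Pp(v_0^2>y)=o(\ell(y))\) and \(\E v_0^{3/2}<\infty\). So with probability tending to one, \(v_s^2\le b_n\) for all \(1\le s\le n\) and \(v_s\le n+|s|\) for all \(s\le0\). Let \(p_s=\varepsilon_s^2/b_n\) if the bound for date \(s\) holds, and \(p_s=0\) otherwise. For \(1\le t\le n\), \(p_t\) is bounded by the stationary sequence \(\bar p_t=(\sup\sigma^2)v_t^2\one\{v_t^2\le b_n\}/b_n\). Moreover,
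\begin{equation}\label{eq:meanp}
 \E\bar p_t\le C/n,\qquad \E p_s\le Cn^{-1}\{1+\log(1+|s|/n)\}^\kappa .
\end{equation}
Put \(g_j(k)=\sum_{l\ge k}\psi_le^{il\lambda_j}/\psi(\lambda_j)\), which equals one for \(k\le0\), and
\[
 f_{js}=e^{i\lambda_js}\{g_j(1-s)-g_j(n+1-s)\},\qquad Z_j=\sum_{s\le n}p_s^{1/2}\eta_sf_{js}.
\]
With probability tending to one, \(I_j=b_n|\psi(\lambda_j)Z_j|^2/(2\pi n)\) for all \(j\le m\). Then
\begin{equation}\label{eq:TZ}
 T_n(w)=\sum_jw_j\log|Z_j|^2+O(m^{5/2}n^{-2}),
\end{equation}
and the last term tends to zero. Fix \(\nu\in(|d_0|,1/2)\). Summation by parts gives \(|g_j(k)|\le C(k\lambda_j)^{d_0-1}\). If \(k\lambda_j<1\), we bound the terms with \(l\le1/\lambda_j\) by their moduli instead. Together these give
\begin{equation}\label{eq:g}
 |g_j(k)|\le C\min\{(k\lambda_j)^{-\nu},(k\lambda_j)^{\nu-1}\},\qquad k\ge1 .
\end{equation}

Let \(n_0=\lfloor nm^{-2/3}\rfloor\), and define the interior dates and their Fourier transform by
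\[
 \cT=\{t:n_0+L<t<n-n_0-L\},\qquad U_j=\sum_{t\in\cT}p_t^{1/2}\eta_te^{i\lambda_jt}.
\]
Let \(\mu_n\) be the largest value of \(\sum p_t\) over a subinterval of \(\cT\) with at most \(2L+1\) dates. Let \(\cG=\{t:n/20<t\le19n/20,\ v_t^2\le n^{1/10}\}\), and put \(\rho_{n,l}=n^{-1}\sum_{t\in\cT}\sigma^2(t/n)e^{i\lambda_lt}\).

\begin{lemma}\label{lem:energy}
In probability, \(\sum_{\cT}p_t\to1\) and \(\mu_n\to0\). There are \(\delta_0>0\) and events \(E_n\), determined by \((v_t)_{t\in\cT}\), such that \(\Pp(E_n)\to1\) and the following hold on \(E_n\), with \(H=\{t\in\cT:v_t^2>n^{1-\delta_0}\}\).
\begin{enumerate}[label=(\alph*)]
\item \(\sum_{\cT}\bar p_t\le C\), \(\sum_H\bar p_t\le0.01\), and \(s_n:=\sum_{\cT\setminus H}p_t\in[0.96,2]\).
\item \(|\sum_{\cT\setminus H}p_te^{i\lambda_lt}|\le C|l|^{-c}\) for \(1\le|l|\le2m\).
\item \(\sum_{\cG}p_t(\xi\cdot e^{i\lambda_jt}+\xi'\cdot e^{i\lambda_kt})^2\ge c(|\xi|+|\xi'|)^2\) for all \(\xi,\xi'\) and all distinct \(j,k\le m\).
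\end{enumerate}
\end{lemma}

\begin{proof}
Fix \(u\in(0,1)\) and bounded deterministic numbers \(c_t\). We claim that
\begin{equation}\label{eq:conc}
 \Pp\Bigl\{\Bigl|b_n^{-1}\sum_{t\in\cT}c_t\bigl[v_t^2\one\{v_t^2\le n^u\}-\ell(n^u)\bigr]\Bigr|>n^{-(1-u)/3}\Bigr\}=O(n^{-2}).
\end{equation}
Indeed, cut \(\cT\) into blocks of length \(L\), and decouple the even and the odd blocks separately. The normalized block sums are bounded by \(CLn^{u-1}\), and their variances add up to at most \(CLn^{u-1}\). Bernstein's inequality gives \eqref{eq:conc}.

Now \(\ell(n^u)/\ell(n)\to u^\kappa\), while the dates with \(v_t^2>n^u\) contribute at most \(C(1-u^\kappa)+o(1)\) to \(\E\sum_{\cT}\bar p_t\). Letting \(u\uparrow1\) shows that \(\sum_{\cT}p_t\to1\), \(\sum_{\cT}\bar p_t\to\sup\sigma^2\) and \(\mu_n\to0\). It follows that \(\sum_H\bar p_t\to\{1-(1-\delta_0)^\kappa\}\sup\sigma^2\), so (a) holds for small \(\delta_0\).

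For \(1\le|l|\le2m\), shift the sum defining \(\rho_{n,l}\) by \(h=\lfloor n/(2|l|)\rfloor\). Since \(|1-e^{i\lambda_lh}|\ge1\), piecewise H\"older continuity gives \(|\rho_{n,l}|\le C(h/n)^c\le C|l|^{-c}\). Then \eqref{eq:conc} and a union bound over \(l\) give (b).

For (c), call the expression in parentheses \(z_t\), and put \(\tau=|\xi|+|\xi'|\). Orthogonality gives \(n^{-1}\sum_1^nz_t^2\ge\tau^2/4\). As \(z_t^2\le\tau^2\), the dates in \((n/20,19n/20]\) contribute at least \(\tau^2/8\). The sequence \(z_t^2\) is a combination of at most nine exponentials \(e^{i\lambda_lt}\), \(|l|\le2m\), with coefficients bounded by \(\tau^2\). Apply \eqref{eq:conc} with \(u=1/10\) to all these exponentials, and use \(\inf\sigma>0\).
\end{proof}

\subsection{Small-ball bounds and the contrast kernel}

For \(\xi=ae^{i\alpha}\) and \(\xi'=a'e^{i\alpha'}\) with \(a,a'\ge0\), put \(\tau=a+a'\) and
\begin{equation}\label{eq:Phi}
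 z_t=a\cos(\lambda t-\alpha)+a'\cos(\lambda't-\alpha'),\qquad
 \Phi=\prod_{t\in\cT}\cos(p_t^{1/2}z_t).
\end{equation}
For a function \(F\) of \((\lambda,\alpha,\lambda',\alpha')\), let \(F_{jk}\) be its value at \(\lambda=\lambda_j\), \(\lambda'=\lambda_k\). Let \(\Av\) denote the average over the angles \(\alpha,\alpha'\). Thus \(\Phi_{jk}=\E_v\exp(i\xi\cdot U_j+i\xi'\cdot U_k)\).

\begin{lemma}\label{lem:ball}
On \(E_n\),
\begin{equation}\label{eq:decay}
 |\Phi_{jk}|\le e^{-c\tau^2}\qquad(j\ne k,\ \tau\le cn^{9/20}).
\end{equation}
There is a constant \(j_0\) such that on \(E_n\), for \(j_0<j\le m\) and \(X\in\{U_j,Z_j\}\),
\begin{equation}\label{eq:ball}
 \sup_z\Pp_v(|X-z|\le x)\le C(x^2+n^{-9/10}),\qquad x>0 .
\end{equation}
With probability tending to one, \(1/n\le|Z_j|\le n\) for all \(j\le m\).
\end{lemma}

\begin{proof}
On \(\cG\) we have \(p_t\le Cn^{-9/10}\). Keep only these factors of \(\Phi_{jk}\), and use \(\cos x\le e^{-x^2/2}\) for \(|x|\le\pi/2\). Lemma \ref{lem:energy}(c) gives \eqref{eq:decay}. On \(\cG\) we also have \(|f_{jt}-e^{i\lambda_jt}|\le Cj^{\nu-1}\). Hence \(|\E_ve^{i\xi\cdot X}|\le e^{-c|\xi|^2}\) for \(|\xi|\le cn^{9/20}\) and both choices of \(X\), provided \(j_0\) is large. Esseen's inequality \cite{Ess} bounds the left side of \eqref{eq:ball} by \(Cx^2\int_{|\xi|\le1/x}|\E_ve^{i\xi\cdot X}|\,d\xi\). This proves \eqref{eq:ball} for \(x\ge Cn^{-9/20}\), and monotonicity covers smaller \(x\).

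By \eqref{eq:meanp} and \eqref{eq:g}, \(\E|Z_j|^2\le C\). Union bounds now give the last assertion, except for the lower bound at a fixed \(j\le j_0\). For such \(j\), Parseval's identity gives
\[
 \sum_s|f_{js}|^2=\frac1{2\pi}\int_{-\pi}^{\pi}\Bigl|\frac{\psi(\lambda)}{\psi(\lambda_j)}\sum_{t=1}^ne^{i(\lambda_j-\lambda)t}\Bigr|^2d\lambda\ge cn,
\]
as one sees by restricting to \(|\lambda-\lambda_j|\le\pi/n\). By \eqref{eq:g}, the dates \(s<-Cn\) contribute at most \(cn/2\) if \(C\) is large, and \(|f_{js}|\le Cn^\nu\). So at least \(cn^{1-2\nu}\) dates have \(|f_{js}|\ge c\). By mixing and Chebyshev's inequality, the number of them with \(p_s^{1/2}|f_{js}|\ge2/n\) tends to infinity in probability. A sum with independent uniform signs and at least \(k\) real coefficients of modulus above \(x\) lies in \([-x,x]\) with probability \(O(k^{-1/2})\) \cite{Erd}. Apply this to the real or the imaginary part of \(Z_j\).
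\end{proof}

Set \(w_j\) to zero for \(j\le m^{1/4}\), and add a common constant to the other weights to restore their zero sum. The weights stay admissible and change by \(O(m^{-1/4}\log m)\) in \(\ell^1\). By Lemma \ref{lem:ball}, the sum in \eqref{eq:TZ} changes by \(o_p(1)\). \emph{From now on we use these weights, and all frequency indices \(j,k\) lie in \((m^{1/4},m]\).}

Define \(W(x)=\sum_jw_j\cos(\lambda_jx)\) for real \(x\). For any function \(f\), let \(f^*(x)=\sup_{|y|\le n/m}|f(x+y)|\).

\begin{lemma}\label{lem:kernel}
\begin{enumerate}[label=(\alph*)]
\item \(|W|\le C\sqrt m\), and \(\sup_{|x|\le L^4}|W(x)|\to0\).
\item Let \(f(x)=\sum_{|l|\le m}c_le^{i\lambda_lx}\). If \(a\ne0\) and \(M\ge1\) are integers with \(|a|M\le n/m\), then for all \(x\),
\[
 \sum_{1\le i\le n/M}f^*(x+aMi)^2\le C(n/M)\sum_l|c_l|^2 .
\]
\item For fixed linearly independent integer linear forms \(l_1,\ldots,l_k\) in \(q\) variables,
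\[
 n^{-q}\sum_{u\in\{1,\ldots,n\}^q}\ \prod_{i=1}^kW^*(l_i(u))\le C(m^{-1/2}\log^2m)^k .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first bound is Cauchy's inequality. Since \(\sum_jw_j=0\), we also have \(|W(x)|\le Cm^{5/2}n^{-2}x^2\), and \(\gamma<4/5\).

(b) We follow Gallagher's proof of the large sieve \cite{Gal}. Sobolev's inequality gives
\[
 f^*(x)^2\le C\frac mn\int_{|y-x|\le n/m}\{|f(y)|^2+(n/m)^2|f'(y)|^2\}\,dy .
\]
Modulo \(n\), each \(y\) is within \(n/m\) of at most \(Cn/(mM)\) of the points \(x+aMi\). The integral over a full period is at most \(Cn\sum_l|c_l|^2\).

(c) Summation by parts and \eqref{eq:weights} give \(W^*(x)\le C\sqrt m\log m/(1+m\|x/n\|)\), where \(\|\cdot\|\) is the distance to \(\Z\). This envelope has mean \(O(m^{-1/2}\log^2m)\), and it changes by a bounded factor under bounded shifts. The average over \(u\) is therefore bounded by a constant times an integral over a torus. Linearly independent integer forms of a uniform point on a torus are independent and uniform.
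\end{proof}

\subsection{A random-walk majorant}

For absolutely convergent Fourier series in \((\lambda,\alpha,\lambda',\alpha')\), write \(F\ll G\) if each coefficient of \(F\) is bounded in modulus by the corresponding coefficient of \(G\). This relation is preserved by sums and products. Given deterministic \(y\ge0\) and \(0\le\tau\le\log n\), put
\begin{gather*}
 \zeta_t=\tfrac12\{\cos(\lambda t-\alpha)+\cos(\lambda't-\alpha')\},\qquad
 \omega(\zeta)=\sum_{l\ge1}2^{-l}\zeta^{2l},\\
 G_t(\zeta)=\cosh\bigl(2\tau\bar p_t^{1/2}\one\{v_t^2>y\}\zeta\bigr)\exp\{\bar p_t\omega(\zeta)\}.
\end{gather*}
The next lemma supplies the cancellation between frequencies.

\begin{lemma}\label{lem:major}
Let \(F\) be determined by \(v\), even in the pair \((\lambda,\alpha)\), and even in the pair \((\lambda',\alpha')\). Suppose that \(F\ll\prod_{t\in\cT}G_t(\zeta_t)/G_t(1)\) on \(E_n\). Then, for all deterministic complex \(c_j\),
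\begin{align*}
 \E\Bigl[\one_{E_n}\Bigl|\sum_{j,k}w_jw_k\Av F_{jk}\Bigr|\Bigr]&\le C(1+\tau^2),\\
 \E\Bigl[\one_{E_n}\Bigl|\sum_{j,k}c_j\bar c_k\Av\{e^{i(\alpha-\alpha')}F_{jk}\}\Bigr|\Bigr]&\le C(1+\tau^2)\sum_j|c_j|^2 .
\end{align*}
\end{lemma}

\begin{proof}
Given \(v\), draw independent counts \(N_t\), \(t\in\cT\), with generating functions \(G_t/G_t(1)\). At date \(t\), take \(N_t\) independent steps, each uniform on the four vectors \(\pm(t,1,0,0)\), \(\pm(0,0,t,1)\). Let \((X,A,X',A')\) be the sum of all steps. The majorant of \(F\) is then
\[
 \E_v\exp\{i(\lambda X-\alpha A+\lambda'X'-\alpha'A')\}.
\]

The function \(\Av F\) is even in \(\lambda\) and in \(\lambda'\), so its exponentials may be replaced by cosines. The first sum in the lemma is therefore bounded by \(\E_v|W(X)W(X')|\le\E_vW(X)^2\). In the second sum only coefficients with \(A=1\) and \(A'=-1\) survive. Since \((-X',-A')\) has the conditional law of \((X,A)\), this sum is bounded by \(\E_v[|f(X)|^2\one\{A\ne0\}]\), where \(f(x)=\sum_jc_je^{i\lambda_jx}\). We may assume that \(\sum_j|c_j|^2=1\). Writing \(f=W\) in the first case, we bound both expectations together. Note that \(|f|^2\le Cm\).

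Let \(N=\sum_tN_t\). We have
\[
 \E N_t=\E\frac{G_t'(1)}{G_t(1)}\le\frac{C(1+\tau^2)}n,\qquad
 \E_v(5/4)^N\le e^{C(1+\tau^2)}\quad\text{on }E_n .
\]
Thus the event \(E_n\cap\{N>L\}\) contributes \(o(1)\). On \(\{N\le L\}\) we drop the indicator of \(E_n\).

Put \(M=2L^2\). Divide \(\Z\) into periods of length \(M\), each made of a block followed by a gap of length \(L\). There are \(M\) possible offsets. If \(N\le L\), then for at least half of the offsets no step is taken at a date in a gap. At the cost of a factor two, we may thus fix an offset and restrict to this event. Steps in the incomplete periods at the ends of \(\cT\) occur with probability at most \(C(1+\tau^2)M/n=o(1/m)\), so we may exclude them as well.

Let \(a_i\) be the contribution of the \(i\)th complete block to \(A\), and let \(t_i=t_0+Mi\) be its first date. Then \(A=\sum_ia_i\) and \(|X-\sum_ia_it_i|\le ML\). If all \(a_i\) vanish, the second expectation receives nothing, and the first receives \(o(1)\) by Lemma \ref{lem:kernel}(a). What remains is at most
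\[
 \sum_i\E\Bigl[\one\{0<|a_i|\le L\}\,f^*\Bigl(\sum_la_lt_l\Bigr)^2\Bigr].
\]
By decoupling and stationarity we may take the \(a_i\) to be i.i.d., with \(\Pp(a_i\ne0)\le C(1+\tau^2)M/n\le1/2\). Let \(a\) be one more independent copy, and put \(X_0=\sum_la_lt_l\). The \(i\)th term equals
\[
 \E\bigl[\one\{0<|a|\le L\}f^*(at_i+X_0)^2\bigm|a_i=0\bigr]
 \le2\,\E\bigl[\one\{0<|a|\le L\}f^*(at_i+X_0)^2\bigr].
\]
Sum over \(i\) with \(a\) and \(X_0\) fixed. Lemma \ref{lem:kernel}(b) bounds the total by \(C\Pp(a\ne0)n/M\le C(1+\tau^2)\).
\end{proof}

Applied directly to \(\Phi\), this bound grows with \(\tau\). To obtain decay, we expand the contribution of the dates outside \(H\) to a fixed order, and retain all orders only on \(H\). Below, \(J_0\) is the Bessel function, so that \(J_0(a|z|)=\Av e^{i\xi\cdot z}\).

\begin{lemma}\label{lem:cov}
For \(\tau\le2n^{1/4}\) and deterministic complex \(c_j\),
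\begin{align}
 \E\Bigl[\one_{E_n}\Bigl|\sum_{j\ne k}w_jw_k\Av\Phi_{jk}\Bigr|\Bigr]&\le Ce^{-c\tau^2},\label{eq:even}\\
 \E\Bigl[\one_{E_n}\Bigl|\sum_{j\ne k}c_j\bar c_k\Av\{e^{i(\alpha-\alpha')}\Phi_{jk}\}\Bigr|\Bigr]&\le Ce^{-c\tau^2}\sum_j|c_j|^2 .\label{eq:odd}
\end{align}
For each fixed \(K\), the entire function \(S(a)=\sum_jw_jJ_0(a|U_j|)\) satisfies
\begin{equation}\label{eq:entire}
 \E[\one_{E_n}|S(a)|^2]\le C_K,\qquad a\in\mathbb C,\ |a|\le2K .
\end{equation}
\end{lemma}

\begin{proof}
If \(\tau>\log n\), then \eqref{eq:even} and \eqref{eq:odd} follow from \eqref{eq:decay}, which absorbs a factor \(m\). Let \(\tau\le\log n\), and work on \(E_n\). Outside \(H\) we have \(\bar p_t\tau^2\le n^{-c}\). Define
\begin{gather*}
 D=\frac{s_n(a^2+a'^2)}4+\sum_{t\in\cT\setminus H}\log\cos(p_t^{1/2}z_t),\\
 \Psi=e^{-s_n(a^2+a'^2)/4}\prod_{t\in H}\cos(p_t^{1/2}z_t)\sum_{q<q_0}\frac{D^q}{q!},
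\end{gather*}
where \(q_0\) is a constant to be chosen. The first factor of \(\Psi\) is at most \(e^{-0.12\tau^2}\).

The constant term of \(z_t^2\) is \((a^2+a'^2)/2\), and its other frequencies are \(2\lambda\), \(2\lambda'\) and \(\lambda\pm\lambda'\). Since \(j,k>m^{1/4}\), Lemma \ref{lem:energy}(b) gives \(|D_{jk}|\le C\tau^2(1+|j-k|)^{-c}\). Choose \(q_0\) with \(cq_0\ge2\). For \(j\ne k\), Taylor's formula and \eqref{eq:decay} yield
\[
 |\Phi_{jk}-\Psi_{jk}|\le|D_{jk}|^{q_0}\max\{|\Phi_{jk}|,e^{-0.12\tau^2}\}\le Ce^{-c\tau^2}|j-k|^{-2}.
\]
Also \(|\Psi_{jj}|\le Ce^{-c\tau^2}\). It therefore suffices to prove both bounds for \(\Psi\), with the diagonal terms included.

We have \(z_t\ll2\tau\zeta_t\), and the Taylor coefficients of \(\log\cos\) have modulus at most one. Consequently
\[
 D\ll8\tau^2\Bigl\{1+\sum_{t\in\cT}\bar p_t\omega(\zeta_t)\Bigr\},\qquad
 \sum_{q<q_0}\frac{D^q}{q!}\ll C(1+\tau)^{2q_0}\exp\Bigl\{\sum_{t\in\cT}\bar p_t\omega(\zeta_t)\Bigr\}.
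\]
With \(y=n^{1-\delta_0}\), it follows that \(\Psi\ll C(1+\tau)^{2q_0}e^{-0.12\tau^2}\prod_tG_t(\zeta_t)\). By Lemma \ref{lem:energy}(a) and \(\cosh x\le e^{x^2/2}\), we have \(\prod_tG_t(1)\le Ce^{0.02\tau^2}\). Lemma \ref{lem:major} now gives \eqref{eq:even} and \eqref{eq:odd}.

For complex \(a\), we have \(\E_v|S(a)|^2=\sum_{j,k}w_jw_k\Av\Phi_{jk}\), where \(a'=-\bar a\) in \eqref{eq:Phi}. With \(y=0\) and \(\tau=4K\), we have \(\Phi\ll\prod_tG_t(\zeta_t)\) and \(\prod_tG_t(1)\le C_K\). Lemma \ref{lem:major} gives \eqref{eq:entire}.
\end{proof}

\subsection{Removal of the filter and of the logarithmic singularity}

\begin{lemma}\label{lem:poly}
For every \(\epsilon>0\) there is a real polynomial \(P\) such that
\[
 \int_0^\infty\{P(x)-\log x\}^2e^{-x}dx\le\epsilon,\qquad
 \limsup_n\Pp\Bigl\{\Bigl|T_n(w)-\sum_jw_jP(|U_j|^2)\Bigr|>\epsilon\Bigr\}\le\epsilon .
\]
\end{lemma}

\begin{proof}
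Let \(\Xi\) be an auxiliary complex variable with a radial Schwartz density, whose characteristic function \(\chi(|\xi|)\) vanishes for \(|\xi|\ge1\). Averaging the logarithm over circles gives
\begin{equation}\label{eq:h}
 h_R(z):=\E\log|z+\Xi/R|^2=2\E\log\max\{|z|,|\Xi|/R\}.
\end{equation}
The radial derivative of \(h_R\) is \(2\Pp(|\Xi|\le R|z|)/|z|\), and its Laplacian is \(4\pi\) times the density of \(\Xi/R\). Hence
\begin{equation}\label{eq:deriv}
 |\nabla h_R(z)|^2+\|\nabla^2h_R(z)\|\le C\min\{R^2,|z|^{-2}\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:hankel}
 h_R(z)-h_R(0)=2\int_0^R\{1-J_0(a|z|)\}\chi(a/R)\frac{da}a ,
\end{equation}
because both sides are smooth and radial, vanish at zero, and have the same Laplacian. Take \(R=n^{1/4}\).

\emph{Step 1: smoothing.} By \eqref{eq:h}, \(h_R(z)-\log|z|^2=2\E\int_0^{|\Xi|/R}\one\{|z|<x\}\,dx/x\ge0\). On \(E_n\), \eqref{eq:ball} therefore gives
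\[
 \E_v\bigl[\{h_R(Z_j)-\log|Z_j|^2\}\one\{|Z_j|\ge1/n\}\bigr]\le C(R^{-2}+n^{-9/10}\log n)=o(m^{-1/2}).
\]
By \eqref{eq:TZ} and Lemma \ref{lem:ball}, \(T_n(w)=\sum_jw_jh_R(Z_j)+o_p(1)\).

\emph{Step 2: the filter.} Let \(\cB\) be the set of dates with \(|s|\le n_0\) or \(n-n_0\le s\le n\). Write
\[
 Z_j=U_j+B_j+\Delta_j,\qquad B_j=\sum_{s\in\cB}p_s^{1/2}\eta_sf_{js}.
\]
Apart from the \(2L\) dates between \(\cB\) and \(\cT\), the term \(\Delta_j\) involves only \(g_j(k)\) with \(k>n_0\). By \eqref{eq:meanp} and \eqref{eq:g},
\[
 \E|\Delta_j|^2\le C\{L/n+j^{2\nu-2}m^{2(1-2\nu)/3}\},\qquad
 \E|B_j|^2\le C(m^{-2/3}+j^{-1}).
\]
Given \(v\), the family \((B_j)\) is independent of \((U_j)\). So for \(X=Z_j\), and for \(X=U_j+uB_j\) with \(0\le u\le1\), \eqref{eq:ball} gives \(\E_v\min\{R^2,|X|^{-2}\}\le C\log n\) on \(E_n\). Since \(h_R\) is radial, \eqref{eq:deriv} implies
\[
 |h_R(z)-h_R(z')|\le C|z-z'|\bigl(\min\{R,|z|^{-1}\}+\min\{R,|z'|^{-1}\}\bigr).
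\]
Use this and Cauchy's inequality to remove \(\Delta_j\), and then Taylor's formula in \(B_j\). We obtain
\begin{align*}
 &\sum_j|w_j|\,\E\bigl[\one_{E_n}|h_R(Z_j)-h_R(U_j)-\nabla h_R(U_j)\cdot B_j|\bigr]\\
 &\qquad\le C\log n\sum_j|w_j|\{(\E|\Delta_j|^2)^{1/2}+\E|B_j|^2\}\\
 &\qquad\le C\log^3n\,\{(mL/n)^{1/2}+m^{-(1-2\nu)/6}+m^{-1/6}\}\longrightarrow0 .
\end{align*}

It remains to treat the linear term. Regard the gradient as a complex number. The conditional second moment of \(\sum_jw_j\nabla h_R(U_j)\cdot B_j\) is at most \(\sum_{s\in\cB}p_s\Gamma_s\), where \(\Gamma_s=\E_v|\sum_jw_j\bar f_{js}\nabla h_R(U_j)|^2\). Differentiating \eqref{eq:hankel} gives
\[
 \E_v\bigl[\nabla h_R(U_j)\overline{\nabla h_R(U_k)}\bigr]
 =-4\int_0^R\!\!\int_0^R\chi(a/R)\chi(a'/R)\Av\{e^{i(\alpha-\alpha')}\Phi_{jk}\}\,da\,da' .
\]
Using \eqref{eq:odd} off the diagonal and \eqref{eq:deriv} on it, we get \(\E[\one_{E_n}\Gamma_s]\le C\log n\sum_jw_j^2|f_{js}|^2\). The variable \(\one_{E_n}\Gamma_s\) depends only on the dates in \(\cT\), so it can be decoupled from \(p_s\). Hence
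\[
 \E\Bigl[\one_{E_n}\sum_{s\in\cB}p_s\Gamma_s\Bigr]\le C\log n\sum_jw_j^2\E|B_j|^2+o(1)\longrightarrow0 .
\]
Thus \(T_n(w)=\sum_jw_jh_R(U_j)+o_p(1)\).

\emph{Step 3: a fixed smoothing level.} Fix \(K\ge1\), and put \(\phi=h_K-h_R\). Then
\[
 \phi(z)=2\E\int_{|\Xi|/R}^{|\Xi|/K}\one\{|z|<x\}\frac{dx}x
 =2\int_0^RJ_0(a|z|)\frac{\chi(a/R)-\chi(a/K)}a\,da .
\]
The second expression has no additive constant, since both vanish at infinity. The first, with Minkowski's inequality and \eqref{eq:ball}, gives \(\E_v\phi(U_j)^2\le CK^{-2}+o(1)\) uniformly on \(E_n\). In the second, the fraction is bounded by \(C/K\). So by \eqref{eq:even} the terms with \(j\ne k\) contribute at most \(CK^{-2}\) to the following expectation, and
\[
 \limsup_n\E\Bigl[\one_{E_n}\Bigl(\sum_jw_j\phi(U_j)\Bigr)^2\Bigr]\le CK^{-2}.
\]

\emph{Step 4: a polynomial.} By \eqref{eq:hankel}, \(\sum_jw_jh_K(U_j)=-2\int_0^KS(a)\chi(a/K)\,da/a\). By \eqref{eq:entire} and Cauchy's integral formula, the term of order \(2r\) in the power series of \(S(a)\) has norm at most \(C_K(a/2K)^{2r}\) in \(L^2(E_n)\). Let \(P(|z|^2)\) be the Taylor polynomial of \(h_K\) of degree \(2r_0\). Then \(\sum_jw_j\{h_K(U_j)-P(|U_j|^2)\}\) has norm at most \(C_K4^{-r_0}\) in \(L^2(E_n)\).

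Finally, give \(z\) the standard complex Gaussian law, under which \(|z|^2\) is standard exponential. The Taylor polynomials are dominated by \(C_Ke^{K|z|}\), so they converge to \(h_K\) in \(L^2\). The bound in Step 3 based on Minkowski's inequality also shows that \(h_K\to\log|z|^2\) in \(L^2\). Choose first \(K\) and then \(r_0\) large.
\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

Call a tuple \(t=(t_1,\ldots,t_q)\in\cT^q\) \emph{separated} if its entries are more than \(L\) apart, and write \(p(t)=\prod_ip_{t_i}\). For \(q=2r\), put \(\langle t\rangle=t_1+\cdots+t_r-t_{r+1}-\cdots-t_{2r}\). Define \(Q_0=0\) and
\[
 Q_r=\sum_{t\in\cT^{2r}\ \mathrm{separated}}W(\langle t\rangle)\,p(t)^{1/2}\eta_{t_1}\cdots\eta_{t_{2r}},\qquad r\ge1 .
\]
Let \(\mathcal L_r\) be the Laguerre polynomials, which are orthonormal for \(e^{-x}dx\). We use the classical identities
\begin{equation}\label{eq:laguerre}
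 x^r=\sum_{l=0}^r\binom rl^2l!\,(-1)^{r-l}(r-l)!\,\mathcal L_{r-l}(x),\qquad
 \int_0^\infty\mathcal L_r(x)\log x\,e^{-x}dx=-\frac1r\quad(r\ge1).
\end{equation}

\subsection{Reduction to multilinear forms}

\begin{lemma}\label{lem:wick}
For each \(r\ge1\), \(\ \sum_jw_j\mathcal L_r(|U_j|^2)=(-1)^rQ_r/r!+o_p(1)\).
\end{lemma}

\begin{proof}
We first show that, for fixed \(a\in\Z^q\) and fixed \(C_0\),
\begin{equation}\label{eq:collision}
 \sum_{u\in\cT^q}p(u)\max_{|x|\le C_0L}W(a^\top u+x)^2=O_p(1),
\end{equation}
and that the nonseparated tuples contribute \(o_p(1)\). If \(a=0\), the whole sum is \(o_p(1)\) by Lemma \ref{lem:kernel}(a). If \(a\ne0\), the separated part has bounded expectation, by decoupling and Lemma \ref{lem:kernel}(b) with \(M=1\). If \(|u_i-u_l|\le L\) with \(i\ne l\), replace \(u_l\) by \(u_i\) in the argument of \(W\), increase \(C_0\) by \(|a_l|\), and sum over \(u_l\). The result is at most \(\mu_n\) times a sum of the form \eqref{eq:collision} in \(q-1\) variables. Both claims follow by induction on \(q\).

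Now expand
\[
 \sum_jw_j|U_j|^{2r}=\sum_{t\in\cT^{2r}}W(\langle t\rangle)\,p(t)^{1/2}\eta_{t_1}\cdots\eta_{t_{2r}},
\]
and group the terms by the partition of \(\{1,\ldots,2r\}\) into classes of equal dates. Fix a partition, with class sizes \(n_1,\ldots,n_q\) and distinct dates \(u_1,\ldots,u_q\). Then \(\langle t\rangle=a^\top u\), where \(a_i\) is the net sign of class \(i\). Only the classes of odd size retain a random sign. By orthogonality, the sum over any set \(\mathcal S\) of such \(u\), determined by \(v\), has conditional second moment at most
\begin{equation}\label{eq:second}
 q!\sum_{(u_i):\,n_i\text{ odd}}\ \prod_{n_i\text{ odd}}p_{u_i}^{n_i}
 \Bigl(\sum_{(u_i):\,n_i\text{ even}}\one_{\mathcal S}(u)\,|W(a^\top u)|\prod_{n_i\text{ even}}p_{u_i}^{n_i/2}\Bigr)^2 .
\end{equation}
When \(\mu_n\le1\) and \(\sum_{\cT}p_t\le2\), Cauchy's inequality bounds this by \(C\sum_{\mathcal S}p(u)W(a^\top u)^2\), with an extra factor \(\mu_n\) if some \(n_i\ge3\). By \eqref{eq:collision}, we may discard all nonseparated \(u\) and all partitions with a class of size three or more.

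Suppose next that some class of size two has \(a_i=\pm2\). Expand the square in \eqref{eq:second}, using a second copy \(u'\) of the even dates. The two arguments of \(W\) are linearly independent forms, since only the first involves \(u_i\) and only the second involves \(u_i'\). The jointly separated tuples have total expectation \(o(1)\), by decoupling and Lemma \ref{lem:kernel}(c). The others contribute \(o_p(1)\), by \eqref{eq:collision} and \(2|xy|\le x^2+y^2\).

Each remaining partition consists of singletons and \(l\) pairs with \(a_i=0\), for some \(l\le r\). There are \(\binom rl^2l!\) of them. Summation over the dates of the pairs gives a factor \(1+o_p(1)\), uniformly in the dates of the singletons. By orthogonality and \eqref{eq:collision},
\[
 \sum_jw_j|U_j|^{2r}=\sum_{l=0}^r\binom rl^2l!\,Q_{r-l}+o_p(1).
\]
Comparison with \eqref{eq:laguerre} and induction on \(r\) complete the proof.
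\end{proof}

\subsection{Gaussian limit of the multilinear forms}

\begin{lemma}\label{lem:clt}
For each \(r_0\), the variables \(Q_r/r!\), \(1\le r\le r_0\), converge jointly to independent centered normal variables with variances \(\theta_r\sum_l|\rho_l|^{2r}\).
\end{lemma}

\begin{proof}
For \(v_t>0\), define \(\Lambda_{n,t}\) by \(v_t^2=n^{1-\Lambda_{n,t}}\). Consider the measure
\[
 \pi_n(A)=\ell(n)^{-1}\E\bigl[v_0^2\one\{0<v_0^2\le b_n,\ \Lambda_{n,0}\in A\}\bigr].
\]
Its total mass tends to one, and \(\pi_n([y,\infty))=\ell(n^{1-y})/\ell(n)\) for \(y>0\). By Assumption \ref{ass:model}(iii), \(\pi_n\) converges weakly to the law of \(\Lambda_1\).

\emph{Step 1: truncation.} Fix \(\delta\in(0,1/2)\). Call a tuple with \(p(t)>0\) \emph{heavy} if \(\sum_i\Lambda_{n,t_i}\le\gamma-\delta\). Call it \emph{light} if \(\sum_i\Lambda_{n,t_i}\ge\gamma+\delta\) and \(\min_i\Lambda_{n,t_i}\ge\delta\).

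A heavy tuple has \(p(t)\ge n^{\delta/2}/m\), so \(p(t)^{1/2}\le m^{1/2}n^{-\delta/4}p(t)\). By decoupling and Lemma \ref{lem:kernel}(c), the heavy part of \(Q_r\) has \(L^1\) norm \(O(n^{-\delta/4}\log^2m)\).

For the tuples that are neither heavy nor light, use orthogonality, decoupling and Lemma \ref{lem:kernel}(b). The upper limit of the second moment of their sum is at most
\[
 C\,\Pp\Bigl\{\min_{i\le2r}\Lambda_i\le\delta\ \text{ or }\ \Bigl|\sum_{i\le2r}\Lambda_i-\gamma\Bigr|\le\delta\Bigr\},
\]
which tends to zero with \(\delta\). It thus suffices to prove the lemma for the light parts \(Q_r^\delta\), with \(\theta_r\) replaced by
\[
 \theta_r^\delta=\Pp\Bigl\{\min_{i\le2r}\Lambda_i\ge\delta,\ \sum_{i\le2r}\Lambda_i\ge\gamma+\delta\Bigr\},
\]
because \(\theta_r^\delta\to\theta_r\) as \(\delta\downarrow0\). Every light tuple satisfies
\begin{equation}\label{eq:light}
 \max_ip_{t_i}\le Cn^{-\delta},\qquad|W(\langle t\rangle)|\,p(t)^{1/2}\le Cn^{-\delta/4}.
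\end{equation}

\emph{Step 2: only pairings contribute to the moments.} Expand \(\E[Q_{r_1}^\delta\cdots Q_{r_k}^\delta]\) as a sum over families of \(k\) separated tuples. Averaging the signs leaves only the families in which every date occurs an even number of times. Put \(D_0=2\sum_ir_i\). Link two dates of a family if they are at most \(L/D_0\) apart, and call the connected components \emph{clusters}. A cluster has diameter below \(L\). Hence it contains at most one entry of each tuple, and it meets at least two tuples.

A family is described by the first dates \(u_1,\ldots,u_q\) of its clusters and by a pattern, which gives the cluster and the offset of every entry. There are \(O(L^{D_0})\) patterns. Fix one. The argument of the \(i\)th factor \(W\) is \(l_i(u)+O(L)\), where the linear form \(l_i\) has coefficient \(\pm1\) on the clusters met by tuple \(i\), and zero on the others.

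Let \(\mathcal I_1\) index a basis of the span of \(l_1,\ldots,l_k\), chosen among these forms. Let \(\mathcal I_2\) index a basis of the span of the remaining forms, chosen among them, and let \(\mathcal I_3\) index the rest. Then \(|\mathcal I_2|\le|\mathcal I_1|\). Let \(e_c\) be the number of tuples in \(\mathcal I_1\cup\mathcal I_2\) that meet cluster \(c\). We claim that \(e_c\ge2\). Some form involves \(u_c\), so some form in \(\mathcal I_1\) does. If exactly one does, then some form outside \(\mathcal I_1\) involves \(u_c\), and so does some form in \(\mathcal I_2\).

Bound the tuples in \(\mathcal I_3\) by \eqref{eq:light}, and the factors \(W\) in \(\mathcal I_2\) by \(C\sqrt m\). Cluster \(c\) is left with \(e_c\) factors \(p_t^{1/2}\one\{p_t\le Cn^{-\delta}\}\). By H\"older's inequality, their product has expectation at most \(Cn^{-1-\delta(e_c-2)/2}\). Decouple the clusters, and apply Lemma \ref{lem:kernel}(c) to the factors \(W\) in \(\mathcal I_1\). Up to the decoupling error, the contribution of the pattern is at most
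\[
 (\log n)^C\,m^{(|\mathcal I_2|-|\mathcal I_1|)/2}\,n^{-\delta|\mathcal I_3|/4}\prod_cn^{-\delta(e_c-2)/2}.
\]
This is \(O(n^{-c})\) unless \(\mathcal I_3\) is empty, \(|\mathcal I_1|=|\mathcal I_2|=k/2\), and every \(e_c=2\).

In that remaining case, each cluster is a single date shared by exactly two tuples. Form the multigraph with the tuples as vertices and the dates as edges. On each connected component, a linear relation among the \(l_i\) is determined by any one of its coefficients. The space of relations has dimension \(k/2\), and each component has at least two vertices. Hence there are exactly \(k/2\) components, and each consists of two tuples with the same dates and with \(l_i=\pm l_{i'}\).

\emph{Step 3: evaluation of the pairings.} Two paired tuples have the same order \(r\). Given the first, there are \(2(r!)^2\) choices for the second. Distinct dates are more than \(L/D_0\) apart, so their magnitudes can be decoupled. We may then remove all restrictions on distances from the resulting deterministic sum. Indeed, suppose one date lies within \(L\) of another. Bound the factor \(W^2\) containing it by \(Cm\), sum over that date, and apply Lemma \ref{lem:kernel}(b) to the other factors. The total is \(O(mL/n)\).

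The sum now factorizes over the pairs. A pair of order \(r\) contributes \((r!)^2\{\theta_r^\delta+o(1)\}\) times
\[
 \frac2{n^{2r}}\sum_{t\in\cT^{2r}}W(\langle t\rangle)^2\prod_{i}\sigma^2(t_i/n)
 =\sum_{j,k}w_jw_k\bigl(|\rho_{n,j-k}|^{2r}+|\rho_{n,j+k}|^{2r}\bigr).
\]
We have \(\rho_{n,l}\to\rho_l\) for each \(l\). By Parseval's identity, \(\sum_{-n/2<l\le n/2}|\rho_{n,l}|^2\to\int_0^1\sigma^4=\sum_l|\rho_l|^2\). Hence the convergence holds in \(\ell^2\), and so in \(\ell^{2r}\). The sums \(\sum_{j-k=l}w_jw_k\) and \(\sum_{j+k=l}w_jw_k\) are uniformly bounded. For fixed \(l\), by \eqref{eq:weights}, they tend to one and zero respectively. The last display therefore tends to \(\sum_l|\rho_l|^{2r}\).

All mixed moments thus converge to those given by the pairing formula for the stated Gaussian vector. That vector is determined by its moments.
\end{proof}

\subsection{Final proof of Theorem \ref{thm:main}}

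Positivity of the periodogram ordinates follows from Lemma \ref{lem:ball}. For \(f=\sum_{r\ge0}c_r\mathcal L_r\) in \(L^2(e^{-x}dx)\), put
\[
 \mathcal V(f)=\sum_{r\ge1}c_r^2\,\theta_r\sum_l|\rho_l|^{2r}.
\]
This quadratic form is continuous, because \(\theta_r\sum_l|\rho_l|^{2r}\le\int_0^1\sigma^4\). By \eqref{eq:V} and \eqref{eq:laguerre}, \(\mathcal V(\log)=V\).

For every real polynomial \(P\), Lemmas \ref{lem:wick} and \ref{lem:clt}, with \(\sum_jw_j=0\), give
\[
 \sum_jw_jP(|U_j|^2)\Longrightarrow N(0,\mathcal V(P)).
\]
Let \(P_\epsilon\) be the polynomial of Lemma \ref{lem:poly}. For every real \(u\),
\[
 \limsup_n\bigl|\E e^{iuT_n(w)}-e^{-u^2\mathcal V(P_\epsilon)/2}\bigr|\le(|u|+2)\epsilon ,
\]
where \(T_n(w)\) is defined arbitrarily if some \(I_j\) vanishes. As \(\epsilon\downarrow0\), \(\mathcal V(P_\epsilon)\to V\). Hence \(T_n(w)\Rightarrow N(0,V)\). Taking \(w=w^{(0)}\) and using \(S_m\sim4m\) gives the limit law of \(\widetilde d\). \(\square\)

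\begin{thebibliography}{99}
\small
\bibitem{Cai} C. Cai. A GPH-filtered Hannan--Rissanen information criterion for ARFIMA order selection. arXiv:2606.04561, 2026.
\bibitem{CNT} G. Cavaliere, M. \O. Nielsen and A. M. R. Taylor. Quasi-maximum likelihood estimation and bootstrap inference in fractional time series models with heteroskedasticity of unknown form. \emph{J. Econometrics} 198 (2017), 165--188.
\bibitem{DH} R. S. Deo and C. M. Hurvich. On the log periodogram regression estimator of the memory parameter in long memory stochastic volatility models. \emph{Econometric Theory} 17 (2001), 686--710.
\bibitem{Erd} P. Erd\H{o}s. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.} 51 (1945), 898--902.
\bibitem{Ess} C.-G. Esseen. On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 9 (1968), 290--308.
\bibitem{Fay} G. Fa\"y. Moment bounds for non-linear functionals of the periodogram. \emph{Stochastic Process. Appl.} 120 (2010), 983--1009.
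\bibitem{FS} G. Fa\"y and P. Soulier. The periodogram of an i.i.d.\ sequence. \emph{Stochastic Process. Appl.} 92 (2001), 315--343.
\bibitem{FZ} C. Francq and J.-M. Zako\"{\i}an. Mixing properties of a general class of GARCH(1,1) models without moment assumptions on the observed process. \emph{Econometric Theory} 22 (2006), 815--834.
\bibitem{Gal} P. X. Gallagher. The large sieve. \emph{Mathematika} 14 (1967), 14--20.
\bibitem{GPH} J. Geweke and S. Porter-Hudak. The estimation and application of long memory time series models. \emph{J. Time Ser. Anal.} 4 (1983), 221--238.
\bibitem{Gol} C. M. Goldie. Implicit renewal theory and tails of solutions of random equations. \emph{Ann. Appl. Probab.} 1 (1991), 126--166.
\bibitem{HCCI} H.-H. Huang, N. H. Chan, K. Chen and C.-K. Ing. Consistent order selection for ARFIMA processes. \emph{Ann. Statist.} 50 (2022), 1297--1319.
\bibitem{HDB} C. M. Hurvich, R. Deo and J. Brodsky. The mean squared error of Geweke and Porter-Hudak's estimator of the memory parameter of a long-memory time series. \emph{J. Time Ser. Anal.} 19 (1998), 19--46.
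\bibitem{HMS} C. M. Hurvich, E. Moulines and P. Soulier. The FEXP estimator for potentially non-stationary linear time series. \emph{Stochastic Process. Appl.} 97 (2002), 307--340.
\bibitem{MS00} T. Mikosch and C. St\u{a}ric\u{a}. Limit theory for the sample autocorrelations and extremes of a GARCH(1,1) process. \emph{Ann. Statist.} 28 (2000), 1427--1451.
\bibitem{MS04} T. Mikosch and C. St\u{a}ric\u{a}. Nonstationarities in financial time series, the long-range dependence, and the IGARCH effects. \emph{Rev. Econ. Stat.} 86 (2004), 378--390.
\bibitem{Mul} U. K. M\"uller. A theory of robust long-run variance estimation. \emph{J. Econometrics} 141 (2007), 1331--1352.
\bibitem{Nel} D. B. Nelson. Stationarity and persistence in the GARCH(1,1) model. \emph{Econometric Theory} 6 (1990), 318--334.
\bibitem{Rob} P. M. Robinson. Log-periodogram regression of time series with long range dependence. \emph{Ann. Statist.} 23 (1995), 1048--1072.
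\bibitem{RH} P. M. Robinson and M. Henry. Long and short memory conditional heteroskedasticity in estimating the memory parameter of levels. \emph{Econometric Theory} 15 (1999), 299--336.
\bibitem{SW} X. Shao and W. B. Wu. Local Whittle estimation of fractional integration for nonlinear processes. \emph{Econometric Theory} 23 (2007), 899--929.
\bibitem{Vel} C. Velasco. Non-Gaussian log-periodogram regression. \emph{Econometric Theory} 16 (2000), 44--79.
\end{thebibliography}

\end{document}
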